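# The Optimal Constant for Proper Learning of Homogeneous Gaussian Halfspaces with Small Adversarial Disturbance Is 2/√3

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax error of a decision-maker who must output a homogeneous halfspace, or a mixture of them, after an adversary corrupts a small fraction η of the data. The clean points have a rotation-invariant distribution. In every dimension d ≥ 3 the error is (2/√3)η + O(η³), uniformly in d. For η ≤ 10⁻³ it is exactly π⁻¹ arcsin((2/√3) sin πη). The answer is the same whether the adversary only flips labels or also moves points. The proof rests on a sharp, dimension-free inequality for Gaussian vectors. The inequality also gives the exact leading term, as η → 0, of the minimax error of identity-covariance Gaussian mean estimation and linear regression under total variation corruption. The results are information-theoretic, and no polynomial running time is claimed.

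## 1 Introduction

Caramanis and Mannor [CM08] asked what a decision-maker should do on seeing a corrupted distribution, and how much error is unavoidable for a given data source. Their decision-maker collects the classifiers that could have produced the observation, then plays a minimax mixture of classifiers. They showed that an adversary of power η can cause error close to 2η on some sources, and never more. We answer their question, at small η, for a standard source: homogeneous halfspaces under the Gaussian or any other rotation-invariant distribution.

The order of the error is well understood. Two classifiers at distance 2η can be made indistinguishable, which forces error η. Minimizing disagreements guarantees 2η [BEK02], and proper agnostic learners such as [TV26] approach the same guarantee. Cesa-Bianchi et al. [CBDF⁺99] showed that randomized predictions can help. Blanc [Bla26] recently attained η for every VC class under a known distribution, and Klivans et al. [KSTV26] gave efficient versions. These learners leave the class, and Blanc showed that mixtures of its members do not always suffice.

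For a learner confined to halfspaces, the best dimension-free bound we know of is (√2 + o(1))η. It follows by bounding the diameter of the feasible set and applying Jung's theorem, as Diakonikolas et al. [DKK⁺18] do for the Gaussian mean. Parameter estimation in a total variation neighborhood has the same gap. There, minimum distance estimators come within a factor 2 of the two-point lower bound [DL88], and Jung's theorem reduces the factor to √2.

We show that the correct factor is neither 1 nor √2, but 2/√3. The adversary gains by confusing three classifiers instead of two. At small η it gains nothing from a fourth, however large the dimension. This cannot be deduced from the diameter of the feasible set, for which Jung's bound is tight. We must show that a large regular simplex of parameters, although pairwise confusable, cannot be explained by a single observation.

Section 2 defines the problem and states the main theorem. Section 3 gives the strategies of the two players and proves the Gaussian inequality. Section 4 treats finite samples, mean estimation and regression.

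## 2 Setup and Definitions

### 2.1 The Learning Model

For a unit vector $\theta\in\mathbb R^d$ let $h_\theta(x)=\operatorname{sign}\langle\theta,x\rangle$, and let $\mathcal H$ be the set of these classifiers. The point distribution $\mu$ is rotation-invariant and has no atom at 0. We write $P_\theta$ for the law of $(x,h_\theta(x))$. The error of $h_c$ against $h_\theta$ is
$$\mu\{h_c\ne h_\theta\}=\angle(c,\theta)/\pi .$$
A mixed strategy is a distribution on $\mathcal H$, and its error is the expected error.

Throughout, $g$ is a standard Gaussian vector, $X_u=\langle u,g\rangle$, and $\kappa=\sqrt{2/\pi}$, so that $\mathbb E|X_u|=\kappa|u|$. The standard normal density is $\varphi$.

### 2.2 The Disturbance and the Minimax Error

**Definition 1** *A move-and-flip adversary of power η replaces $P_\theta$ by any distribution $Q$ with $\|Q-P_\theta\|_{TV}\le\eta$. A flip-only adversary must also keep the $x$-marginal equal to $\mu$.*

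The decision-maker knows η, observes $Q$, and outputs a mixed strategy. Let $\mathrm{Error}_d(\eta)$ be the minimax error, and put
$$e(\eta)=\frac1\pi\arcsin\Big(\frac2{\sqrt3}\sin\pi\eta\Big),\qquad \bar e(\eta)=\frac1\pi\arcsin\Big(\frac{2\pi\eta}{\sqrt3}\Big).$$
Both functions are $(2/\sqrt3)\eta+O(\eta^3)$. At $\eta=1/12$ they are about 0.0966 and 0.0978.

**Theorem 2** *Let $d\ge3$. For either adversary:*

*(a) if $\eta\le1/12$, then $e(\eta)\le\mathrm{Error}_d(\eta)\le\bar e(\eta)$;*

*(b) if $\eta\le10^{-3}$, then $\mathrm{Error}_d(\eta)=e(\eta)$.*

*The upper bounds are attained by a rule that outputs a single halfspace and does not depend on $\mu$.*

## 3 Optimal Strategy and Worst-Case Disturbance

### 3.1 The Decision-Maker

We define feasibility through a family of tests, so that the rule also applies to samples. The tests are in the spirit of the corruption certificates of [Bla26]. For $\psi$ in the convex hull of $\mathcal H$, let
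$$s_{\theta,\psi}=\frac{h_\theta-\psi}{1+|\psi|}\in[-1,1].$$

**Definition 3** *The feasible set $\mathcal F$ is the closure of the set of $\theta$ such that, for every $\psi$,*
$$\mathbb E[h_\theta(g)s_{\theta,\psi}(g)]-\mathbb E_Q[y\,s_{\theta,\psi}(x)]\le2\eta .$$
*The decision-maker outputs the center $c$ of a smallest spherical cap containing $\mathcal F$.*

The tests depend only on the direction of $x$. Hence the first expectation equals $\mathbb E_{P_\theta}[y\,s_{\theta,\psi}(x)]$, and the true parameter is feasible.

**Lemma 4** *Let $p$ be a finitely supported distribution on $\mathcal F$, and let $q(x)=p\{\theta:h_\theta(x)=1\}$. Then*
$$J(p):=\mathbb E\min\{q(g),1-q(g)\}\le\eta .$$

PROOF. By continuity we may assume that the support of $p$ passes the tests. Take $\psi=\sum p_\theta h_\theta$. Then $\sum p_\theta s_{\theta,\psi}=0$ and $\sum p_\theta h_\theta s_{\theta,\psi}=1-|\psi|=2\min\{q,1-q\}$. Average the tests over $p$. □

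Taking $p$ uniform on two points shows that $\mathcal F$ has angular diameter at most $2\pi\eta$. So the radius $R$ of the cap is at most $2\pi\eta$. The decision-maker's error is at most $R/\pi$.

Suppose $R>0$. Write the points of $\mathcal F$ at distance $R$ from $c$ as
$$\theta_u=c\cos R+u\sin R,\qquad u\perp c,\quad |u|=1. \tag{3.1}$$
The directions $u$ form a compact set whose convex hull contains 0. Otherwise some vector would have positive inner product with all of them, and moving $c$ along it would shrink the cap. By Carathéodory's theorem, a finite set $K$ of these directions has $0\in\operatorname{conv}K$.

### 3.2 A Sharp Gaussian Inequality

For a finitely supported distribution $p$ on vectors, define
$$M(p)=\frac1\kappa\,\mathbb E\min_{t\in\mathbb R}\sum_up_u|X_u-t| .$$
Section 3.3 shows that $J(p)\approx RM(p)/\pi$. The central result is the following.

**Proposition 5** *Let $K$ be a finite set of unit vectors, in any dimension, with $0\in\operatorname{conv}K$. Then some distribution $p$ on $K$ has $M(p)\ge\sqrt3/2$.*

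The proof has three steps.

(i) A mean-zero distribution on $K$ works if it is sufficiently spread out.

(ii) If it is not, then $K$ contains four vectors that are far apart on average.

(iii) The uniform distribution on these four vectors works, unless some pair already does.

We measure concentration by
$$L(p)=\sum_{u,v}p_up_v\,\ell(\langle u,v\rangle),\qquad \ell(\rho)=\rho^3+0.6\max(\rho,0)^5 .$$

**Lemma 6** *If $p$ is supported on unit vectors and $\sum p_uu=0$, then $M(p)\ge1-\sqrt{L(p)/18}$.*

PROOF. The minimum defining $M$ is attained at the weighted median
$$f(g)=\min_{S:\,p(S)\ge1/2}\ \max_{u\in S}X_u ,$$
which is 1-Lipschitz in $g$. Let $m=\sum p_u\operatorname{sign}X_u$. Since $|X_u-f|\ge(X_u-f)\operatorname{sign}X_u$, we have $\kappa M(p)\ge\kappa-\mathbb E[fm]$.

Let $f_k,m_k$ be the Hermite components of degree $k$. Then $m_0=0$ and $\sum k\|f_k\|_2^2=\mathbb E|\nabla f|^2\le1$. By Cauchy–Schwarz,
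$$(\mathbb E[fm])^2\le\sum_{k\ge1}\|m_k\|_2^2/k .$$
Sheppard's formula gives
$$\sum_k t^k\|m_k\|_2^2=\kappa^2\sum_{u,v}p_up_v\arcsin(t\langle u,v\rangle).$$
Integrate against $dt/t$ on $[0,1]$. The term linear in $\langle u,v\rangle$ sums to zero, so
$$\sum_{k\ge1}\frac{\|m_k\|_2^2}k=\kappa^2\sum_{u,v}p_up_v\Lambda(\langle u,v\rangle),\qquad \Lambda(\rho)=\int_0^\rho\frac{\arcsin t-t}t\,dt .$$
The series $\Lambda(\rho)=\rho^3/18+\cdots$ is odd with nonnegative coefficients, and $18\Lambda(1)=18(\frac\pi2\ln2-1)<1.6$. Hence $18\Lambda\le\ell$ on $[-1,1]$. □

The next lemma maximizes a quadratic form over the simplex, as in the Motzkin–Straus proof of Turán's theorem [MS65].

**Lemma 7** *Suppose all inner products in $K$ are at least $-1/2$, and some mean-zero $p$ on $K$ has $L(p)>0.3225$. Then there are $u_1,\dots,u_4\in K$, not necessarily distinct, whose squared distances $x_{ij}=|u_i-u_j|^2$ satisfy*
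$$x_{ij}\le3,\qquad\sum_{j\ne i}x_{ij}\ge6\ \text{ for each }i,\qquad\sum_{i<j}x_{ij}\ge14. \tag{3.2}$$

PROOF. Since $0\in\operatorname{conv}K$, for any three vectors of $K$ some $u\in K$ has nonpositive inner product with their sum. Its squared distances to them total at least 6. Thus a quadruple maximizing $\sum_{i<j}x_{ij}$ satisfies the first two conditions. It suffices to find a quadruple of total at least 14, or a triple of total at least 8.

Put $F(\rho)=0.36-1.96\rho+\ell(\rho)$, so $F(1)=0$, and write $F_{uv}=F(\langle u,v\rangle)$. Let $\nu$ maximize $\sum\nu_u\nu_vF_{uv}$ over distributions on $K$, with support $S$ and value $V$. Comparison with $p$ gives $V>0.6825$.

On $S$, optimality gives $F\nu=V\mathbf 1$, and $\xi^\top F\xi\le0$ whenever $\sum\xi_u=0$. So the matrix $(1-F_{uv}/V)_{u,v\in S}$ is positive semidefinite and annihilates $\nu$. It is therefore the Gram matrix of unit vectors $z_u$ with $\sum\nu_uz_u=0$. In particular $F_{uv}\ge0$ on $S$.

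The function $F$ is convex on $[0,1]$, and $F(0.2)<0$. Distinct vectors of $S$ therefore have inner product $\rho<0.2$. For such $\rho$,
$$\ell(\rho)\le0.48\rho+0.128,\qquad \ell(\rho)\le\rho/12+1/108. \tag{3.3}$$
Indeed, for $\rho\le0$ these lines are tangents to the concave function $\rho^3$, and for $0\le\rho<0.2$ we have $\ell(\rho)\le\rho/12$.

*Case $|S|\le3$.* By (3.3), $F(\rho)\le0.488-1.48\rho\le1.228$. If $|S|\le2$, then $V\le0.614$, which is impossible. So $|S|=3$.

Suppose the three inner products sum to at least $-1$. Lower them, keeping each at least $-1/2$, until they sum to $-1$. They are then a convex combination of permutations of $(-\frac12,-\frac12,0)$. The linear bound on $F$ gives
$$V\le\max_t\{2.456\,t(1-t)+0.244\,t^2\}<0.682,$$
a contradiction. Hence the inner products sum to less than $-1$, and the squared distances total more than 8.

*Case $|S|\ge4$.* We claim that four distinct indices satisfy $|z_1+z_2+z_3+z_4|\le2$. Because $\sum\nu_uz_u=0$, a vector having nonnegative inner product with the $z_u$ in a proper subset of $S$ has nonpositive inner product with some $z_u$ outside it. Apply this to $z_1$ and then to $z_1+z_2$. We obtain three distinct indices such that $w=z_1+z_2+z_3$ has $|w|^2\le3$.

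- If $|w|\le1$, any fourth index works.
- If $\langle w,z_i\rangle\ge0$ for $i\le3$, choose a fourth index with $\langle w,z_4\rangle\le0$.
- Otherwise $|w|>1$ and, say, $\langle w,z_1\rangle=-t<0$. For $j=2,3$ we have $\langle w,z_1+z_j\rangle\ge|w|^2-|w|>0$, so $\langle w,z_j\rangle>t$. Thus $w+tz_1$ has nonnegative inner product with $z_1,z_2,z_3$. Choose a fourth index with $\langle w+tz_1,z_4\rangle\le0$. Then $|w+z_4|^2\le|w|^2+2t+1=|w-z_1|^2\le4$.

This proves the claim, which says that $F$ averages at least $V$ over the six pairs. If the inner products $\langle u_i,u_j\rangle$ averaged at least $-1/6$, the second bound in (3.3) would make that average less than 0.6821. So they average less than $-1/6$, and the squared distances total more than 14. □

Given four vectors, write $X_i=X_{u_i}$. Let $I$ be the interval between $X_1$ and $X_2$, and $I'$ the interval between $X_3$ and $X_4$. Let $\mathcal C=\{13,14,23,24\}$ and $n_t=\#\{i:X_i>t\}$. Checking the possible splits gives, for almost every $t$,
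$$\min(n_t,4-n_t)=\tfrac12\sum_{ij\in\mathcal C}\mathbf 1\{t\text{ separates }X_i,X_j\}+\mathbf 1\{t\in I\cap I'\}. \tag{3.4}$$
The left side integrates to $\min_t\sum|X_i-t|$. For $p$ uniform on the four indices, it follows that
$$4M(p)=2\sqrt3-D+\Omega, \tag{3.5}$$
where the *deficit* $D$ and the *overlap* $\Omega$ are
$$D=\tfrac12\sum_{ij\in\mathcal C}\big(\sqrt3-\sqrt{x_{ij}}\big),\qquad \Omega=\mathbb E|I\cap I'|/\kappa .$$

**Lemma 8** *Four vectors satisfying (3.2) can be numbered so that $\Omega\ge1.0002\,D$.*

PROOF. *Step 1: a lower bound on the overlap.* Take any four affinely independent vectors. Put $a=u_1-u_2$ and $b=u_3-u_4$. Let $z,z'$ be independent and uniform on the segments $[u_1,u_2]$ and $[u_3,u_4]$, and let $v=z-z'$.

The length of $I\cap I'$ is the limit, as $\epsilon\to0$, of $|X_aX_b|\Pr_{z,z'}(|X_v|<\epsilon)/(2\epsilon)$, and this expression is at most $|X_a|$. The density of $X_v$ at 0 is $\kappa/(2|v|)$. We obtain the Kac–Rice formula
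$$\Omega=\mathbb E_{z,z'}\frac{\mathbb E|X_{a'}X_{b'}|}{2|v|}, \tag{3.6}$$
where $a',b'$ are the projections of $a,b$ onto $v^\perp$.

Checking splits as in (3.4) also gives
$$\operatorname{sign}(X_aX_b)\,|I\cap I'|=\tfrac12\big(|X_1-X_4|+|X_2-X_3|-|X_1-X_3|-|X_2-X_4|\big).$$
So the signed version of (3.6) is
$$\Delta:=\tfrac12\big(\sqrt{x_{14}}+\sqrt{x_{23}}-\sqrt{x_{13}}-\sqrt{x_{24}}\big)=\mathbb E_{z,z'}\frac{\langle a',b'\rangle}{2|v|}.$$

Standard normal variables $Z,Z'$ with correlation $r$ satisfy
$$\mathbb E|ZZ'|=\tfrac2\pi\big(\sqrt{1-r^2}+r\arcsin r\big)\ge\tfrac2\pi\sqrt{1+r^2},$$
since the bracket has derivative $\arcsin r$ and hence is at least $1+r^2/2$. Thus
$$\mathbb E|X_{a'}X_{b'}|\ge\tfrac2\pi\sqrt{|a'\wedge b'|^2+2\langle a',b'\rangle^2}.$$

Let $\Gamma$ be the Gram determinant of $A_1=u_1+u_2-u_3-u_4$, $A_2=a+b$ and $A_3=a-b$. Then $|a'\wedge b'|=\sqrt\Gamma/(4|v|)$. Put
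$$N=\mathbb E|v|^2=|A_1|^2/4+(x_{12}+x_{34})/12 .$$
Convexity of the Euclidean norm and $\mathbb E|v|^{-2}\ge1/N$ give
$$\Omega^2\ge\frac\Gamma{16\pi^2N^2}+\frac{8\Delta^2}{\pi^2}\ge1.0002^2\Big(\frac\Gamma{158N^2}+\frac45\Delta^2\Big). \tag{3.7}$$

*Step 2: normalizing the distances.* Put $y_{ij}=3-x_{ij}\ge0$. By (3.2), these numbers sum to at most 3 at each vertex and to at most 4 overall. While the overall sum is below 4, at least two vertex sums are below 3, and we may increase the edge joining those vertices. Continue until the overall sum is 4. Steps 2 to 4 concern these modified numbers. Step 5 shows that they come from a tetrahedron and returns to the original one.

Define
$$m_1=y_{12}+y_{34},\quad m_2=y_{13}+y_{24},\quad m_3=y_{14}+y_{23},$$
$$\delta_1=y_{12}-y_{34},\quad \delta_2=y_{13}-y_{24},\quad \delta_3=y_{14}-y_{23},$$
numbering the vertices so that $m_1$ is largest. Put $Y=m_2+m_3\le8/3$ and $\gamma=(m_2-m_3)/2$. If $Y=0$, the original deficit is zero and there is nothing to prove. Assume $Y>0$.

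The prescribed Gram matrix of $A_1,A_2,A_3$ has diagonal entries $C_k=2+2m_k$. Its $(i,j)$ entry is $-\delta_k$ when $\{i,j,k\}=\{1,2,3\}$. Hence
$$\Gamma=C_1C_2C_3-\sum_kC_k\delta_k^2-2\delta_1\delta_2\delta_3,\qquad N=\frac{32-5Y}{12}.$$

The vertex constraints say that $\pm\delta_1\pm\delta_2\pm\delta_3\le2$ whenever the number of minus signs is even. So $d_k:=|\delta_k|\le b_k$, where $(b_1,b_2,b_3)=(\min(m_1,2),m_2,m_3)$. We claim that
$$\Gamma\ge C_1C_2C_3-\sum_kC_kb_k^2. \tag{3.8}$$
This is clear if $\delta_1\delta_2\delta_3\le0$. Otherwise $d_1+d_2+d_3\le2$, and we use $C_k(b_k^2-d_k^2)\ge4d_k(b_k-d_k)$. If $m_1\ge2$, the first of these terms is at least $4d_1(d_2+d_3)$. If $m_1<2$, then $\sum(b_k-d_k)\ge2$, and the terms sum to at least $8\min_kd_k$. Each bound is at least $2d_1d_2d_3$, which proves (3.8).

*Step 3: the determinant.* We show that
$$\Gamma\ge N^2(4.39\,Y^2-12.79\,\gamma^2). \tag{3.9}$$
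Expanding (3.8) gives $\Gamma\ge P-(44-2Y)\gamma^2$, where
$$P=\begin{cases}40Y+Y^2-\frac52Y^3,&Y\le2,\\ -120+144Y-25Y^2-\frac12Y^3,&Y\ge2.\end{cases}$$

For $Y\le2$ we have $P\ge32Y$. Also $YN^2$ is increasing, so $4.39YN^2\le4.39\cdot\frac{121}{18}<32$. Finally, $12.79N^2-(44-2Y)$ is decreasing and is positive at $Y=2$. This gives (3.9).

For $Y\ge2$ write $Y=\frac83-t$ with $0\le t\le\frac23$. Then $|\gamma|\le m_1-Y/2=3t/2$, and
$$P\ge76.74-29t^2,\qquad N=\tfrac{14}9+\tfrac5{12}t,\qquad \tfrac{11}3\le YN\le\tfrac{112}{27}-\tfrac{13}{12}t^2 .$$
Thus $(YN)^2\le17.21-8t^2$, and so $P-4.39(YN)^2>1$. On the other hand,
$$(44-2Y-12.79N^2)\gamma^2\le\tfrac94t^2\max(8-14t,0)<1 .$$
This gives (3.9) again.

*Step 4: the deficit.* Let
$$e_2=2\sqrt3-\sqrt{x_{13}}-\sqrt{x_{24}},\qquad e_3=2\sqrt3-\sqrt{x_{14}}-\sqrt{x_{23}} .$$
Then $D=(e_2+e_3)/2$ and $\Delta=(e_2-e_3)/2$, so
$$D^2-\tfrac45\Delta^2=e_2e_3+\tfrac1{20}(e_2-e_3)^2 .$$
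The right side is increasing in $e_2,e_3\ge0$. By concavity of the square root, $e_k\le f_k:=\sqrt3-\sqrt{3-m_k}$.

The pair $(m_2,m_3)$ lies in the polygon with vertices $(0,0),(2,0),(0,2),(\frac43,\frac43)$. The following functions are log-concave, so checking the vertices gives
$$(\sqrt3+\sqrt{3-m_2})(\sqrt3+\sqrt{3-m_3})\ge9,\qquad(\sqrt{3-m_2}+\sqrt{3-m_3})^2\ge\tfrac{20}3 .$$
Therefore $f_2f_3\le(Y^2/4-\gamma^2)/9$ and $(f_2-f_3)^2\le0.6\gamma^2$. With (3.9),
$$158N^2\big(D^2-\tfrac45\Delta^2\big)\le N^2(4.39Y^2-12.79\gamma^2)\le\Gamma. \tag{3.10}$$

*Step 5: conclusion.* Since $|\gamma|\le Y/2$, (3.9) gives $\Gamma>0$. Also $C_1C_2>4\ge\delta_3^2$. So the prescribed Gram matrix is positive definite, and the modified distances belong to a nondegenerate tetrahedron. By (3.7) and (3.10), that tetrahedron has $\Omega\ge1.0002D$. Equivalently, by (3.5),
$$4M\ge2\sqrt3+0.0002\,D. \tag{3.11}$$

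Restoring the original, larger distances does not increase $D$. It does not decrease $M$, by the usual Sudakov–Fernique interpolation, as follows. The function $\Psi(X)=\int\min(n_t,4-n_t)\,dt$ is submodular and is unchanged by a common shift of the coordinates. After mollification, its Hessian has nonpositive off-diagonal entries and zero row sums. Along a linear path of covariance matrices,
$$\frac d{ds}\mathbb E\Psi=-\frac12\sum_{i<j}\frac{dx_{ij}}{ds}\,\mathbb E\,\partial_i\partial_j\Psi\ge0 .$$
Hence (3.11) holds for the original vectors. □

PROOF. **(of Proposition 5)** Fix a mean-zero distribution $p$ on $K$. One of three cases holds.

(A) Two vectors of $K$ are at distance at least $\sqrt3$. The uniform distribution on them has $M\ge\sqrt3/2$.

(B) $L(p)\le0.3225$. Lemma 6 gives $M(p)\ge\sqrt3/2+10^{-4}$.

(C) Neither holds. Lemma 7 gives a quadruple satisfying (3.2). By Lemma 8 and (3.5), the uniform distribution on it has $M\ge\sqrt3/2$. □

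### 3.3 Bounding the Decision-Maker's Error

PROOF. **(of Theorem 2, upper bounds)** Let $K$ be as in (3.1), and put $\tau=\tan R$. Write a Gaussian point as $g_0c+g$ with $g\perp c$. Then $h_{\theta_u}$ is positive exactly when $X_u>t$, where $t=-g_0/\tau$ has density $\tau\varphi(\tau t)$.

For a distribution $p$ on $K$, let $q_t=p\{u:X_u>t\}$ and $G(t)=\mathbb E\min(q_t,1-q_t)$. Then $\int G=\kappa M(p)$. Also $G(t)\le\Pr(X_u>|t|)$, so $\int t^2G(t)\,dt\le2\kappa/3$. Use Lemma 4, the bound $\varphi(s)\ge\varphi(0)(1-s^2/2)$, and $\kappa\varphi(0)=1/\pi$:
$$\eta\ge J(p)=\int G(t)\,\tau\varphi(\tau t)\,dt\ge\frac\tau\pi\Big(M(p)-\frac{\tau^2}3\Big). \tag{3.12}$$

(a) Here $R\le\pi/6$, so $\tau^2\le1/3$. Convexity of $(1+s)^{-1/2}$ on $[0,1/3]$ gives
$$\cos R\le1-0.4\tau^2\le1-\frac{2\tau^2}{3\sqrt3}.$$
By Proposition 5 and (3.12), $\pi\eta\ge\frac{\sqrt3}2\sin R$. That is, $R/\pi\le\bar e(\eta)$.

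(b) Here $\tau^2<4\cdot10^{-5}$. Directions at distance $s$ give classifiers that disagree with probability
$$T(s)=\tfrac2\pi\arcsin\big(\tfrac s2\sin R\big),\qquad\text{and}\quad 0\le T'(s)\le\tau/\pi .$$
The claim $R/\pi\le e(\eta)$ is equivalent to $\eta\ge T(\sqrt3)/2$. We check it in the three cases of Proposition 5.

In case (A) it follows from Lemma 4 for the pair. In case (B), (3.12) gives $\eta\ge\sqrt3\tau/(2\pi)\ge T(\sqrt3)/2$.

In case (C), repeat the derivation of (3.6) with weight $t^2$ on $I\cap I'$. This inserts the square of a centered normal variable $Z$ of variance at most 1. By Hölder's inequality,
$$\mathbb E[|X_{a'}X_{b'}|Z^2]\le3|a'||b'|\le5\,\mathbb E|X_{a'}X_{b'}| .$$
So $\mathbb E\int_{I\cap I'}t^2\,dt\le5\kappa\Omega$. By continuity this also holds for affinely dependent vectors. Integrating (3.4) against $\tau\varphi(\tau t)$ and applying Lemma 8 gives
$$4\eta\ge2T(\sqrt3)+\frac\tau\pi\Big(-D+\big(1-\tfrac52\tau^2\big)\Omega\Big)\ge2T(\sqrt3).\qquad\square$$

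### 3.4 The Adversary

The disturbance makes three classifiers simultaneously feasible, as in the example of [CM08, Section 3.1].

PROOF. **(of Theorem 2, lower bound)** Let $R=\pi e(\eta)<\pi/6$. Choose a unit vector $c$ and unit vectors $u_1,u_2,u_3\perp c$ summing to zero, and define $\theta_i$ by (3.1). Any two of these classifiers disagree with probability $T(\sqrt3)=2\eta$.

Their majority vote agrees with any two of them wherever those two agree. So its distances to any two of them sum to $2\eta$, and each distance is η. The flip-only adversary can therefore show the majority labels, whichever $\theta_i$ is true.

Every unit vector $w$ satisfies $\frac13\sum_i\angle(w,\theta_i)\ge R$. If $\angle(w,c)\ge2R$, this follows from the triangle inequality. On the cap of radius $2R$ about $c$, all three angles are below $\pi/2$, so their sum is geodesically convex. Its gradient vanishes at $c$, where its value is $3R$. Thus every mixed strategy has error at least $R/\pi$ against some $\theta_i$. □

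## 4 Finite Samples and Other Gaussian Models

The rule of Definition 3 needs a number of examples only linear in the dimension.

**Proposition 9** *There is an absolute constant $C$ with the following property. Let $\eta+\delta\le1/12$ and $n\ge C(d+\log(1/\beta))/\delta^2$. An adversary inspects $n$ independent examples from $P_\theta$ and replaces at most $\eta n$ of them. Apply Definition 3 to the empirical distribution, with power $\eta+\delta$. With probability at least $1-\beta$, the error is at most $\bar e(\eta+\delta)$, and at most $e(\eta+\delta)$ if $\eta+\delta\le10^{-3}$.*

PROOF. Lemma 4 and Section 3.3 hold for any $Q$, so it suffices to show that $\theta$ is feasible. The product $h_\theta s_{\theta,\psi}$ is a 2-Lipschitz function of $h_\theta\psi$. Convex hulls preserve Rademacher complexity, and $\mathcal H$ has VC dimension $d$. By contraction and McDiarmid's inequality, with probability at least $1-\beta$ the clean sample estimates every test to within $2\delta$. The replacements change each test by at most $2\eta$. □

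We now turn to two estimation problems with $\theta\in\mathbb R^d$. In *mean estimation*, $P_\theta=N(\theta,I)$. In *regression*, $x\sim N(0,I)$ and $y=\langle\theta,x\rangle+N(0,1)$, with independent noise. The estimator knows η and observes a distribution $Q$ with $\|Q-P_\theta\|_{TV}\le\eta$. It may randomize, and its loss is expected Euclidean distance.

**Theorem 10** *For every $d\ge2$, as $\eta\to0$, the minimax error is*
$$\sqrt{8\pi/3}\;\eta+O(\eta^2)\ \text{ for the mean},\qquad\frac{2\pi}{\sqrt3}\,\eta+O(\eta^2)\ \text{ for regression}.$$
*The implied constants do not depend on $d$.*

The two-point lower bounds have leading terms $\sqrt{2\pi}\,\eta$ and $\pi\eta$, so the ratio is again $2/\sqrt3$.

PROOF. For a unit vector $u$, the density of $P_{c+ru}$ with respect to $P_c$ is $1+r\xi X_u+O(r^2)$ in $L^1(P_c)$. For the mean, $\xi=1$. For regression, $\xi$ is standard normal and independent of $g$. The remainder is uniform in $d$, because the second derivative of the density in $r$ has constant $L^1$ norm.

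For the upper bound, output the center $c$ of the smallest ball containing $\{\theta:\|Q-P_\theta\|_{TV}\le\eta\}$. The distance $\|P_\theta-P_{\theta'}\|_{TV}$ is a fixed increasing function of $|\theta-\theta'|$, with positive derivative at 0. So the ball has radius $r=O(\eta)$.

As in Section 3.1, the directions of the contact points have 0 in their convex hull. Take $p$ from Proposition 5, and let $q$ be the density of the part of $Q$ that is absolutely continuous with respect to $P_c$. Then
$$2\eta\ge\sum_up_u\mathbb E|q-1-r\xi X_u|-O(r^2)\ge\tfrac{\sqrt3}2\kappa r\,\mathbb E|\xi|-O(r^2).$$
Hence $r\le4\eta/(\sqrt3\,\kappa\,\mathbb E|\xi|)+O(\eta^2)$, which gives the two stated values.

For the lower bound, take the parameters $ru_1,ru_2,ru_3$, where the $u_i$ are unit vectors summing to zero. Let $f$ be the median of the three $X_{u_i}$. Then $\mathbb Ef=0$. Also $|f-X_{u_i}|+|f-X_{u_j}|=|X_{u_i}-X_{u_j}|$ for $i\ne j$, so $\mathbb E|f-X_{u_i}|=\sqrt3\kappa/2$.

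The pointwise median of the three densities is $1+r\xi f+O(r^2)$ in $L^1$, and it has mass $1+O(r^2)$. After normalization, it is within total variation $\frac{\sqrt3}4\kappa r\,\mathbb E|\xi|+O(r^2)$ of each of the three distributions. Any estimate $w$ satisfies
$$\tfrac13\sum_i|ru_i-w|\ge\tfrac13\sum_i\langle u_i,ru_i-w\rangle=r .$$
Choosing $r$ as large as the budget η allows completes the proof. □

## 5 Discussion

For homogeneous halfspaces under a rotation-invariant distribution, an unrestricted predictor can attain error η [Bla26]. Theorem 2 shows that staying within the class costs a factor tending to $2/\sqrt3$ as $\eta\to0$. For $\eta\le10^{-3}$, mixing does not help the decision-maker, moving points does not help the adversary, and dimensions beyond three do not change the value.

The threshold $10^{-3}$ comes from small numerical margins in the proof and was not optimized. We do not know how far the exact formula extends. The proof uses rotation invariance and does not cover halfspaces with an offset. The computational cost of approaching these minimax values is also left open.
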